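# Conflict Reports and the Recovery of Unknown Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A person who judges decision rules by several priorities will sometimes be torn between two options. Flanigan and Si recently modeled such people, and proposed learning their preferences by supplying the priorities in advance and estimating the weights. We show that reports of conflict reveal the priorities themselves. Our algorithm sees one noisy answer ("first," "second," or "conflicted") for each pair in a random sample of options, and nothing else about the options. It recovers the number of priorities and the weighted utility that each one assigns to almost every sampled option. The priorities may be nonlinear, statistically dependent, and, when whole rules are compared, perfectly inseparable. We assume that the response model is known, that indifference is rare, and that the priorities have regular distributions when taken two at a time. Signs are recovered whenever the priorities' covariance is nonsingular. Sample size and running time are polynomial in the number of priorities, the accuracy, and the regularity parameters. The proof gives a polynomial-time method for recovering the coordinates of a random point set from noisy $\ell_1$ distances in unknown dimension.

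## 1 Introduction

Participatory design and AI alignment both try to learn what a person values by asking them to compare options. The answers are usually compressed into a single score per option. Flanigan and Si [2026] argue that this loses something essential. Someone assessing a rule for distributing aid may care how much one group receives, how much another receives, and whether similar applicants are treated alike. These *priorities* are separate, and when they pull in opposite directions the person experiences *conflict*. Flanigan and Si formalize this internal pluralism. They prove that forced local comparisons can erase some priorities entirely, and find in simulations that reports of indecision speed up learning.

Their work leaves open how a learner could come to know the priorities. Both their experiments and their proposed *priority-aware learning* take each priority's utility function as given. They suggest obtaining these functions from verbal descriptions, and they identify the translation from words to utilities as a weak point. Two questions therefore come before any use of the model. Does behavior determine a person's priorities at all? If it does, can they be found efficiently?

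There are reasons to expect negative answers. Let $v_j(a)$ be the weighted utility of option $a$ under priority $j$. Forced choices depend only on $\sum_j v_j$. Conflict reports add one further number for each pair of options,
$$r(a,b)=\sum_j |v_j(a)-v_j(b)|,$$
which is again a sum over priorities. Undoing this sum means finding the coordinates of a point set from its $\ell_1$ distances. In the worst case, that problem is NP-hard and its solution is not unique. We show that, for randomly sampled options, both questions nevertheless have positive answers.

**Contribution I: Recovery and Identification (Section 2).** Theorem 2.2 gives a polynomial-time algorithm that recovers all the priorities from passively collected comparisons. It needs no features of the options, no parametric form, and no knowledge of the number of priorities beyond an upper bound. Its regularity conditions concern at most two priorities at a time. They allow hard trade-offs, and even allow many priorities over a two-dimensional space of options. It follows that regular models are identified up to relabeling, additive constants, and one explicit sign ambiguity (Corollary 2.3). With comparisons of whole rules, the theorem recovers priorities that forced local comparisons erase (Example 2).

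**Contribution II: Detecting Ties (Section 3).** The main idea is to detect when two options are nearly *tied on some priority*, without knowing what any priority is. The distances $r$ define a ridge regression. We prove an operator inequality showing that its smoothing kernel is close to the sum of the kernels that the priorities would produce separately. Each of those is concentrated on near-ties.

**Contribution III: From Ties to Priorities (Sections 4 and 5).** We show that a small sample of the options tied with a given option falls into disjoint cliques, one per priority. We then link cliques belonging to the same priority. Shortest paths through these links give each priority's cardinal scale.

### 1.1 Related Work

**Conflict and indecision (Contribution I).** Our model is that of Flanigan and Si [2026]. McElfresh et al. [2021] compare several other models of indecision. Drago et al. [2026] give a multi-objective Bradley–Terry model in which incomparability depends on the standard deviation of the utility differences. Shubatt and Yang [2024] measure the ease of a comparison by a value difference divided by an $\ell_1$ distance. They axiomatize this measure and discuss identifying attributes from choices. The analyst in their setting observes the options' characteristics, whereas our learner sees only responses.

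**Recovering coordinates from distances (Contribution I).** Euclidean distances can be inverted efficiently under noise [Vishwanath and Arias-Castro 2025], but only up to a rotation, which would mix the priorities. Embeddability in $\ell_1$ is NP-complete [Avis and Deza 1991]. Efficient algorithms exist for noisy data on the line [Chen et al. 2020] and exact distances in the plane [Edmonds 2008], and city-block scaling is otherwise done heuristically [Hubert et al. 1992].

The closest identification result we know is due to Zimmermann et al. [2021]. They show that a population minimizer of a contrastive loss recovers $\ell_1$ coordinates when the latent vector is uniform on a convex body of known dimension. Such arguments use the rigidity of isometries between full-dimensional sets [Mankiewicz 1972] and supply no efficient algorithm. To our knowledge, no earlier result recovers $\ell_1$ coordinates of a general random point set in time polynomial in the dimension.

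**Techniques (Contributions II and III).** Silverman [1984] showed that a one-dimensional spline smoother acts as a local average. Related decoupling phenomena are known for additive regression with *observed* coordinates [Buja et al. 1989; Horowitz et al. 2006]. Abraham et al. [2013] use common neighbors and cliques to separate latent metrics, given the union of their proximity graphs. Section 4 is in that spirit, although we must first construct such a graph from a sum of metrics. We also use one-bit matrix completion [Davenport et al. 2014], energy distance [Székely and Rizzo 2013], and the shortest-path idea of Isomap [Tenenbaum et al. 2000].

## 2 Model

### 2.1 Priorities and Responses

Let $\Omega$ be a set of *options* with a sampling distribution $\mu$. A *priority model* consists of measurable utilities $u_1,\dots,u_m:\Omega\to[0,1]$ and nonnegative weights $\omega_j$ summing to one. Behavior depends only on the products $v_j=\omega_ju_j$, so we call these the priorities. Write $v=(v_1,\dots,v_m)$, $U=\sum_jv_j$, and $\Delta_j(a,b)=|v_j(a)-v_j(b)|$. The *decisiveness* and *valence* of a comparison are
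$$\kappa(a,b)=U(a)-U(b),\qquad r(a,b)=\sum_j\Delta_j(a,b)\le 1 .$$

**Definition 2.1 (Response Model).** Fix $\tau\in(0,1]$ and a continuously differentiable link $h:\mathbb R\to(0,1)$ with $h'>0$ and $h(-t)=1-h(t)$. Independently for each query $(a,b)$, the individual reports

- $a\succ b$ with probability $h(\kappa(a,b)-\tau r(a,b))$,
- $b\succ a$ with probability $h(-\kappa(a,b)-\tau r(a,b))$,
- conflict otherwise.

This is Flanigan and Si's baseline model with conflict threshold $\tau$ and indifference threshold zero. Corollary 2.4 allows a small amount of indifference. As they do, we take the response model to be known. We treat $h$ and $\tau$ as fixed, and count real arithmetic and evaluations of $h$ at unit cost.

The options can be read in two ways.

- **Outputs.** Fix an input $x$ and let the options be its feasible outputs. If the priorities are perfectly separable, or if evidence is averaged over background rules, local comparisons have exactly the form above. Here $u_j(y)$ is priority $j$'s average utility over rules that output $y$ at $x$. Flanigan and Si's linear simulations also have this form, with candidates as options and features as the $u_j$.
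- **Rules.** Let the options be entire decision rules. Then $r$ and $\kappa$ are the rule-level quantities of their Remark 4.1, to which we apply the same response noise. No separability is required.

### 2.2 Regularity

Some assumption is needed. If $t$ is uniform on $[0,1]$, the priority vectors $(t/2,t/2)$ and $(t/3,2t/3)$ give identical behavior. The next example shows a less obvious obstruction.

**Example 1 (Swapping).** Let $v$ be uniform on $[0,\frac14]^2\cup[\frac14,\frac12]^2$, and exchange $v_1$ and $v_2$ on the upper square only. Within a square, $r$ is unchanged. Across squares, $r=|\kappa|$, and $\kappa$ is unchanged everywhere. No response distinguishes the two models.

The following conditions exclude both problems. Throughout, $B\ge2$ is an integer and $0<\epsilon<1/10$.

**Definition 2.2 (Regularity).** A model is *$(B,\epsilon)$-regular* under $\mu$ if $m\le B$ and there are intervals $I_1,\dots,I_m\subseteq[0,1]$ satisfying the following.

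- **(R1) Distinctness.** Each $v_j$, and each pair $(v_j,v_k)$ with $j\ne k$, has a density bounded by $B$.
- **(R2) No gaps.** The density of $v_j$ is at least $1/B$ on $I_j$. With probability at least $1-\epsilon$, an option is *typical*, meaning that $v_j\in I_j$ for all $j$.
- **(R3) Continuity.** For all $k\ne j$ and $s$, the map $t\mapsto\Pr[v_k>s\mid v_j=t]$ is $B$-Lipschitz on $I_j$.

A model is *regular* if for every $\epsilon$ it is $(B,\epsilon)$-regular for some $B$.

These conditions cover two broad families. The proof is in Appendix A.1.

**Proposition 2.1.** *Let $m\ge2$ and $L\ge1$. In each case below, the model is $(B,\epsilon)$-regular with $B=\mathrm{poly}(m,L,1/\epsilon)$.*

*(a) Every pair $(v_j,v_k)$ has a log-concave density bounded by $L$.*

*(b) We have $v=v^0+e$, where $v^0$ has an arbitrary law and the $e_j$ are independent triangular variables on $[-1/L,1/L]$, independent of $v^0$. In addition, (R2) holds with $L$ in place of $B$.*

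Case (a) includes the uniform distribution on any convex body of feasible utility vectors. It also includes any number of pairwise nonparallel linear priorities on a disc. By case (b), arbitrary priorities become regular after a slight random perturbation, provided their ranges have no gaps.

### 2.3 Main Result

**Theorem 2.2 (Recovery).** *There are a polynomial $N_*$ and a randomized algorithm with the following property. Suppose the model is $(B,\epsilon)$-regular, and draw $N\ge N_*(B,1/\epsilon)$ options $a_1,\dots,a_N$ independently from $\mu$. The algorithm receives $B$, $\epsilon$, and one response for each pair, and runs in time polynomial in $N$.*

*With probability at least $1-5\epsilon$, it outputs exactly $m$ score vectors $\hat v_1,\dots,\hat v_m$. After relabeling, there are signs $\sigma_j\in\{\pm1\}$ and constants $c_j$ such that*
$$\max_j\,\bigl|\hat v_j(a_i)-\sigma_jv_j(a_i)-c_j\bigr|\le\epsilon\qquad\text{for all but }4\epsilon N\text{ indices }i .$$
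*If $\mathrm{Cov}_\mu(v)\succeq200m^2\epsilon I$, the same guarantee holds with every $\sigma_j=1$.*

For a regular model with nonsingular covariance, the last condition holds once $\epsilon$ is small enough. We prove the theorem in Sections 3–5, and the next two consequences in Appendix A.2.

**Corollary 2.3 (Identification).** *Let $v$ and $v'$ be regular under $\mu$. They have the same response probabilities on almost every pair if and only if they have equally many priorities and, after relabeling, almost everywhere*
$$v'_j=\sigma_jv_j+c_j\ \text{ for all } j,\qquad\text{with }\ \sum_{j:\sigma_j=-1}v_j\ \text{ constant}.$$

**Corollary 2.4 (Robustness).** *Let $v$ satisfy the assumptions of Theorem 2.2. Suppose the individual actually has priorities $\tilde v$ with $\mathbb E\|\tilde v-v\|_1\le\gamma$, and an indifference threshold that is triggered on a random pair with probability at most $\gamma$. Then the conclusion holds for $\tilde v$, with error $2\epsilon$ and additional failure probability $O(N^2\gamma)$.*

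Taking $N=N_*$ allows inverse-polynomial $\gamma$. In particular, the theorem applies to large finite rule spaces.

**Example 2 (A perfectly inseparable priority).** There are $n$ pairs of counterpart applicants, with one member of each pair in each of two groups. A rule grants or denies aid to every applicant. The individual cares about the grant rate in each group and the fraction of pairs treated alike.

Granting rather than denying one application changes the last utility by $1/n$ under half the background rules and by $-1/n$ under the rest. This priority is therefore perfectly inseparable, and forced local comparisons erase it [Flanigan and Si 2026, §3.2].

Sample a rule by drawing the proportions of the four pair outcomes uniformly from the simplex and rounding. Up to an $O(1/n)$ error, $v$ is uniform on a tetrahedron. Once $n$ exceeds a polynomial in $1/\epsilon$ and $1/\min_j\omega_j$, Proposition 2.1(a) and Corollary 2.4 recover all three priorities. The learner is told nothing about the groups or the pairing.

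### 2.4 Key Preliminary: Responses as Distances

Let $H=L^2([m]\times[0,1])$, and let $P_j$ be the projection onto its $j$th block. We use the standard embedding
$$\Phi(a)(j,s)=\mathbf 1\{v_j(a)>s\}.$$
It satisfies
$$\|P_j(\Phi(a)-\Phi(b))\|^2=\Delta_j(a,b),\qquad\|\Phi(a)-\Phi(b)\|^2=r(a,b).$$
The learner knows neither $\Phi$ nor the blocks. It can, however, estimate $r$ and $\kappa$ (Appendix A.3).

**Lemma 2.5.** *From one response per pair, one can compute in polynomial time estimates $\hat r$ and $\hat\kappa$ whose expected squared errors, averaged over pairs, are $O(N^{-1/2})$. The matrix $\hat r$ is symmetric with zero diagonal.*

Until Section 5.3, we suppose that the learner can draw fresh options and obtain their valences with additive error at most $\eta$. These errors may be adversarial. Every good event we define will depend only on the options and the learner's coins.

We write $X\lesssim Y$ if $X\le B^{c}Y$ for an absolute constant $c$. Expectations of functions of two options are under $\mu\otimes\mu$. We identify kernels with operators on $L^2(\mu)$, and write $\circ$ when composition could be confused with a pointwise product.

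## 3 Step #1: Detecting Ties

A tie on one priority cannot be read from the single number $r(a,b)$. We show that it can be read from the distances as a whole.

### 3.1 Technical Preliminaries

Let $\bar\Phi=\Phi-\mathbb E\Phi$ and $C=\mathbb E[\bar\Phi\otimes\bar\Phi]$. Let $G_j$ have kernel $\langle P_j\bar\Phi(a),P_j\bar\Phi(b)\rangle$, and put $G=\sum_jG_j$. These operators are positive semidefinite and trace class. For $\lambda>0$, let $\varphi_\lambda(x)=x/(x+\lambda)$.

**Definition 3.1 (Tie Score).** The *tie score* is the kernel of $\varphi_\lambda(G)$, namely
$$W^\lambda(a,b)=\langle\bar\Phi(a),(C+\lambda)^{-1}\bar\Phi(b)\rangle .$$

The tie score can be computed from distances alone (Appendix B.1).

**Lemma 3.1.** *Let $\lambda,\gamma\in(0,1)$, and let $\eta$ be at most a small constant times $\lambda^3$. Using $\mathrm{poly}(1/\lambda,1/\gamma)$ random options, one can build a polynomial-time estimator $\hat W^\lambda$ such that, with probability at least $1-\gamma$, $|\hat W^\lambda-W^\lambda|\le1$ on every pair.*

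With a single priority, the tie score essentially averages over options within distance about $\sqrt\lambda$. The following lemma, proved in Appendix B.2, holds for any distribution of $v_j$.

**Lemma 3.2 (One Priority).** *Let $0<\delta\le1/2$ and $\lambda\in\{\delta^2,2\delta^2\}$. The kernel of $\varphi_\lambda(G_j)$ is $K_j^\lambda-1$, where $K_j^\lambda(a,b)$ is a symmetric function of $v_j(a)$ and $v_j(b)$. Moreover:*

*(i) $0\le K_j^\lambda\le2/\delta^2$, and $\int K_j^\lambda(a,b)\,d\mu(b)=1$ for every $a$. As an operator, $0\preceq K_j^\lambda\preceq I$.*

*(ii) $\mathbb E[K_j^\lambda\Delta_j]\lesssim\delta$, $\ \mathbb E[(K_j^\lambda)^2]\lesssim\delta^{-1}$, and $\ \mathbb E[(K_j^\lambda)^3]\lesssim\delta^{-2}\log(1/\delta)$.*

*(iii) $K_j^{\delta^2}\circ K_j^{\delta^2}\le4K_j^{2\delta^2}$ almost everywhere.*

### 3.2 Many Priorities

The function $\varphi_\lambda$ is far from linear. Even so, it is nearly additive on operators whose images under $\varphi_\lambda$ overlap little.

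**Lemma 3.3 (Near-Additivity).** *Let $G_1,\dots,G_m$ be any positive semidefinite trace-class operators on a Hilbert space $\mathcal L$, and let $R_j=\varphi_\lambda(G_j)$. Then*
$$\Bigl\|\varphi_\lambda\Bigl(\sum_jG_j\Bigr)-\sum_jR_j\Bigr\|_{\mathrm{HS}}^2\le\sum_{j\ne k}\operatorname{tr}(R_jR_k).$$

*Proof.* Rescale so that $\lambda=1$. Define $A:\mathcal L^m\to\mathcal L$ by $Ay=\sum_jG_j^{1/2}y_j$. Let $\Pi$ be the orthogonal projection of $\mathcal L\oplus\mathcal L^m$ onto the graph $\{(Ay,y)\}$. Its upper-left block is
$$A(I+A^*A)^{-1}A^*=\varphi_1\Bigl(\sum_jG_j\Bigr).$$

Let $D=\bigoplus_j(I+G_j)^{-1/2}$ and $Xy=(ADy,Dy)$. Then $X$ is an isomorphism onto the same graph, and the upper-left block of $XX^*$ is $\sum_jR_j$. The operator $X^*X=D(I+A^*A)D$ has identity diagonal blocks and off-diagonal blocks $R_j^{1/2}R_k^{1/2}$.

In the polar decomposition $X=V(X^*X)^{1/2}$, the map $V$ is an isometry with $VV^*=\Pi$. Hence $XX^*-\Pi=V(X^*X-I)V^*$, and
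$$\|XX^*-\Pi\|_{\mathrm{HS}}^2=\|X^*X-I\|_{\mathrm{HS}}^2=\sum_{j\ne k}\operatorname{tr}(R_jR_k).$$
Passing to the upper-left block cannot increase the norm. ∎

The overlaps are small in our setting because two options are rarely tied on two priorities at once. Choose $\theta\le1/2$ with $1/\theta$ an integer, and set
$$\delta=\theta^{64},\qquad T=\theta^2/\delta .$$
We will declare a tie when $\hat W^\lambda>2T$. Fix $\lambda\in\{\delta^2,2\delta^2\}$ and drop it from the notation. Let $K=\sum_jK_j$ and $\mathrm{err}=|W-K|+1$, and define
$$Z^+=\{K+\mathrm{err}>2T\},\qquad Z^-=\{K-\mathrm{err}\le2T\}.$$
Whenever $|\hat W-W|\le1$, every declared tie lies in $Z^+$ and every other pair lies in $Z^-$.

**Lemma 3.4 (Tie Test).** *For $j\ne k$, we have $\mathbb E[K_jK_k]\lesssim\theta^4/\delta$. Furthermore,*
$$\Pr[Z^+]\lesssim\delta/\theta^2,\qquad\mathbb E[\mathrm{err}\cdot\mathbf 1_{Z^+}]\lesssim\theta,\qquad\mathbb E[K\mathbf 1_{Z^-}]\lesssim\theta .$$

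*Proof.* Let $F_j=\{\Delta_j>\delta^{2/3}\}$. By (R1), the complement of $F_j\cup F_k$ has probability at most $4B\delta^{4/3}$. By Hölder's inequality and Lemma 3.2(ii), its contribution to $\mathbb E[K_jK_k]$ is at most
$$\|K_j\|_3\|K_k\|_3(4B\delta^{4/3})^{1/3}\lesssim\delta^{-8/9}\log^{2/3}(1/\delta).$$
Markov's inequality gives $\mathbb E[K_j\mathbf 1_{F_j}]\lesssim\delta^{1/3}$. Applying Cauchy–Schwarz twice,
$$\mathbb E[K_jK_k\mathbf 1_{F_j}]\le\|K_k\|_2\,\bigl(\mathbb E[K_j\mathbf 1_{F_j}]\;\mathbb E[K_j^3]\bigr)^{1/4}\lesssim\delta^{-11/12}\log^{1/4}(1/\delta).$$
The same holds for $F_k$. All three terms are $\lesssim\delta^{-15/16}=\theta^4/\delta$, which proves the first claim.

In Lemma 3.3 we have $\operatorname{tr}(R_jR_k)=\mathbb E[K_jK_k]-1$, and $\sum_jR_j$ has kernel $K-m$. It follows that $\mathbb E[\mathrm{err}^2]\lesssim\theta^4/\delta$. Therefore
$$\Pr[Z^+]\le m/T+\mathbb E[\mathrm{err}^2]/T^2\lesssim\delta/\theta^2,$$
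and Cauchy–Schwarz gives $\mathbb E[\mathrm{err}\cdot\mathbf 1_{Z^+}]\lesssim\theta$.

On $Z^-$, either $K\le3T$, or $\mathrm{err}>T$ and $K\le3\,\mathrm{err}^2/T$. The second case contributes $\lesssim\theta^2$ to $\mathbb E[K\mathbf 1_{Z^-}]$. For the first, split according to whether $\Delta_j>\delta/\theta$:
$$\mathbb E[K_j\mathbf 1\{K_j\le3T\}]\le\frac\theta\delta\,\mathbb E[K_j\Delta_j]+3T\cdot\frac{2B\delta}{\theta}\lesssim\theta .$$
Summing over $j$ completes the proof. ∎

## 4 Step #2: Separating Ties by Priority

The tie test does not say which priority is responsible for a tie. To separate the priorities, we test ties among the options that are tied with a common option $a$. Two of them should be tied with each other exactly when they are tied with $a$ on the same priority.

From now on, unprimed symbols use $\lambda=\delta^2$, while $W'$, $K'$ and $Z'^{\pm}$ use $\lambda=2\delta^2$. Let $\Lambda=2B/\delta^2$, so that $K\le\Lambda$, and let $\ell$ be a positive integer.

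> **Procedure Classes$(a)$.**
> 1. Build $\hat W$ and $\hat W'$ using Lemma 3.1, each with failure probability at most $\delta$.
> 2. For $i=1,\dots,\ell\Lambda$, draw $b_i\sim\mu$ and $y_i$ uniformly from $[0,\Lambda]$. Keep $b_i$ if $\hat W(a,b_i)>\max\{y_i,2T\}$.
> 3. Join two kept draws if $\hat W'(b_i,b_{i'})>2T$. Return the connected components.

For a finite collection $A$ of options, let $z(A)$ be the average of $\Phi$ over $A$. We compare it with
$$z_j(a)=\int\Phi\,d\mu_{j,a},\quad\text{where } d\mu_{j,a}(b)=K_j(a,b)\,d\mu(b),\qquad\text{and}\qquad\Gamma_j(t)=\mathbb E[\Phi\mid v_j=t].$$
The $j$th block of $\Gamma_j(t)$ is a step function, and its other blocks are the conditional probabilities in (R3). Thus
$$\|\Gamma_j(t)-\Gamma_j(t')\|^2\le|t-t'|+B^3|t-t'|^2\qquad(t,t'\in I_j).\tag{1}$$

**Proposition 4.1 (Tie Classes).** *For every $\xi\in(0,1)$, one can choose $\ell,1/\theta,1/\eta\le\mathrm{poly}(B,1/\xi)$ so that the following holds with probability at least $1-\xi$ when $a\sim\mu$. Classes$(a)$ returns exactly $m$ sets. They can be indexed as $A_1(a),\dots,A_m(a)$ so that, for every $j$:*

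*(a) $\|z(A_j(a))-z_j(a)\|\le\xi$;*

*(b) $\|P_j(z(A_j(a))-\Phi(a))\|\le\xi$;*

*(c) $\|z(A_j(a))-\Gamma_j(v_j(a))\|\le\xi$ whenever $v_j(a)\in I_j$.*

*Proof.* For the analysis, give $b_i$ *label* $j$ if
$$\sum_{k<j}K_k(a,b_i)\le y_i<\sum_{k\le j}K_k(a,b_i),$$
and no label if $y_i\ge K(a,b_i)$. Let $A_j(a)$ be the draws with label $j$. Its size is $\mathrm{Binomial}(\ell\Lambda,1/\Lambda)$, and so is at least $\ell/2$ except with probability $4/\ell$. Given $a$ and all the labels, its members are independent with law $\mu_{j,a}$.

*The kept draws are the labeled draws.* Suppose both estimators are accurate. A draw can be kept but unlabeled, or labeled but discarded, only in one of two cases:

- $(a,b_i)\in Z^-$ and $y_i<K(a,b_i)$;
- $(a,b_i)\in Z^+$ and $|y_i-K(a,b_i)|\le\mathrm{err}(a,b_i)$.

By Lemma 3.4, these have probability $\lesssim\theta/\Lambda$ for each draw, and $\lesssim\ell\theta$ in total.

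*The graph is a disjoint union of cliques.* Fix $i\ne i'$ and a set $S$ of pairs. The probability that $b_i,b_{i'}$ receive labels $j,k$ and $(b_i,b_{i'})\in S$ equals $\Lambda^{-2}\,\mathbb E[(K_j\circ K_k)\mathbf 1_S]$.

A missing edge must lie in $Z'^-$. For equal labels, Lemmas 3.2(iii) and 3.4 give
$$\mathbb E[(K_j\circ K_j)\mathbf 1_{Z'^-}]\le4\,\mathbb E[K'\mathbf 1_{Z'^-}]\lesssim\theta .$$
A present edge must lie in $Z'^+$. For $j\ne k$, the operator bounds $0\preceq K_j,K_k\preceq I$ imply
$$\|K_j\circ K_k\|_2^2\le\operatorname{tr}(K_j\circ K_k)=\mathbb E[K_jK_k].$$
Cauchy–Schwarz and Lemma 3.4 now give
$$\mathbb E[(K_j\circ K_k)\mathbf 1_{Z'^+}]\lesssim\bigl(\theta^4/\delta\cdot\delta/\theta^2\bigr)^{1/2}=\theta .$$
By a union bound, the components are exactly the sets $A_j(a)$, except with probability $\lesssim\ell^2\theta+1/\ell$.

*The averages are accurate.* Given $|A_j(a)|\ge\ell/2$, the expected squared distance between $z(A_j(a))$ and $z_j(a)$ is at most $2/\ell$. By Jensen's inequality,
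$$\mathbb E\|P_j(z_j(a)-\Phi(a))\|^2\le\mathbb E[K_j\Delta_j]\lesssim\delta .$$

Since $K_j(a,b)$ depends on $b$ only through $v_j(b)$, we also have $z_j(a)=\int\Gamma_j(v_j(b))\,d\mu_{j,a}(b)$. Draw $b\sim\mu_{j,a}$. If $v_j(a)\in I_j$ and $v_j(b)\notin I_j$, then either $v_j(a)$ is within $\sqrt\delta$ of an endpoint of $I_j$, or $\Delta_j>\sqrt\delta$. This has probability $\lesssim\sqrt\delta$. Together with (1) and Jensen's inequality, it follows that
$$\mathbb E\bigl[\mathbf 1\{v_j(a)\in I_j\}\,\|z_j(a)-\Gamma_j(v_j(a))\|^2\bigr]\lesssim\sqrt\delta .$$

By Markov's inequality, the total failure probability is $\lesssim\ell^2\theta+(1/\ell+\sqrt\delta)/\xi^2$. Choose $\ell$ and then $\theta$ to make this at most $\xi$. Finally, choose $\eta$ as Lemma 3.1 requires. ∎

## 5 Step #3: Assembling the Priorities

Each option now has $m$ classes in an unknown order. We must match these across options and put them on a scale. For both tasks we use the energy distance
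$$\mathcal E(A,A')=\|z(A)-z(A')\|^2=\bar r(A,A')-\tfrac12\bar r(A,A)-\tfrac12\bar r(A',A'),$$
where $\bar r$ denotes the average valence over all ordered pairs. The learner's estimate $\hat{\mathcal E}$ has error at most $2\eta$.

### 5.1 Classes of Different Priorities Are Rarely Close

To cover each priority at resolution $\rho$, we will need somewhat more than $1/\rho$ options. A false match between two options must therefore have probability well below $\rho^2$. The next lemma provides this, even for atypical options.

**Lemma 5.1 (Separation).** *Let $j\ne k$, let $0<\rho<1$, and draw $a,a'$ independently. The probability that*
$$\|z_j(a)-z_k(a')\|\le2\sqrt\rho,\qquad\|P_j(z_j(a)-\Phi(a))\|\le\sqrt\rho,\qquad\|P_k(z_k(a')-\Phi(a'))\|\le\sqrt\rho$$
*all hold is $\lesssim\rho^3$.*

*Proof.* Suppose they hold, and let $\pi$ be either $\mu_{j,a}$ or $\mu_{k,a'}$. The function $s\mapsto\pi(v_j>s)$ is then within $3\sqrt\rho$ in $L^2$ of the step at $v_j(a)$. If $\pi(v_j>v_j(a)+x)=p$, it follows that $p^2x\le9\rho$. Taking $x=576\rho$ gives $p\le1/8$.

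The same argument bounds the lower tail, and both tails of $v_k$ around $v_k(a')$. Thus both measures give mass at least $1/2$ to a common square of side $1152\rho$ in the $(v_j,v_k)$-plane.

Put $w=1200\rho$. Consider the half-open squares of side $2w$ with corners in $w\mathbb Z^2$, and call one *heavy* for a measure if it has mass at least $1/2$. We have shown that some square is heavy for both measures. Each point lies in four squares, so a measure has at most eight heavy squares.

Since $\mathbb E_{a'}\mu_{k,a'}=\mu$, a fixed square $Q$ is heavy for $\mu_{k,a'}$ with probability at most $2\mu(Q)\le8Bw^2$.

We gain a further factor of $w$ because $\mu_{j,a}$ rarely has any heavy square. Let $S$ be the set of options at which the density of $v_j$ is below $8Bw$, so that $\mu(S)\le8Bw$. Given a value of $v_j$ with density at least $8Bw$, (R1) shows that any interval of length $2w$ contains $v_k$ with probability at most $1/4$. These conditional laws are the same under $\mu_{j,a}$, because its density depends only on $v_j$. A heavy square therefore requires $\mu_{j,a}(S)\ge1/4$, which has probability at most $32Bw$ by Markov's inequality.

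By independence, the probability of a common heavy square is at most $32Bw\cdot8\cdot8Bw^2\lesssim\rho^3$. ∎

### 5.2 Scoring an Option

Let $\rho$ be at most a small constant times $B^{-3}$. Set $n=\lceil\rho^{-5/4}\rceil$ and $\xi=\rho^2$. Choose the parameters of Proposition 4.1 for this $\xi$, with $\eta\le\xi/2$.

> **Procedure Score$(o_0)$.**
> 1. Draw anchors $o_1,\dots,o_n$, and run Classes on each of $o_0,\dots,o_n$.
> 2. Form a graph whose vertices are the returned classes. Join classes of *different* options when $\hat{\mathcal E}\le\rho$, by an edge of length $\hat{\mathcal E}+5\xi$. Let $d$ be the shortest-path distance.
> 3. For each class $A$ of $o_1$, let $A'$ and $A''$ be the classes of $o_2$ and $o_0$ in its component. Output
> $$\hat v_A(o_0)=\frac{d(A,A'')^2+d(A,A')^2-d(A',A'')^2}{2\,d(A,A')},$$
> clipped to $[-1,1]$. Output zero if this is undefined.

**Proposition 5.2 (Scoring).** *For every $\zeta\in(0,1)$, one can choose $1/\rho\le\mathrm{poly}(B,1/\zeta)$ so that the following holds with probability at least $1-\zeta$ when $o_0\sim\mu$. The classes of $o_1$ are $A_1(o_1),\dots,A_m(o_1)$. If $o_0,o_1,o_2$ are typical, then for every $j$,*
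$$\bigl|\hat v_{A_j(o_1)}(o_0)-\sigma_j\bigl(v_j(o_0)-v_j(o_1)\bigr)\bigr|\le\zeta,\qquad\sigma_j=\operatorname{sign}\bigl(v_j(o_2)-v_j(o_1)\bigr).$$

*Proof.* Each $I_j$ has length at least $1/(2B)$, so it can be cut into cells with lengths in $[\rho/16,\rho/8]$. Consider four events.

1. All $n+1$ calls satisfy Proposition 4.1. This fails with probability at most $(n+1)\xi$.
2. The event of Lemma 5.1 occurs for no two of $o_0,\dots,o_n$ and no $j\ne k$. This fails with probability $\lesssim n^2\rho^3$.
3. Every cell of every $I_j$ contains the $v_j$-value of an anchor. By (R2), this fails with probability at most $(16m/\rho)\exp(-n\rho/(16B))$.
4. $\Delta_j(o_1,o_2)\ge\sqrt\rho$ for every $j$. This fails with probability at most $2mB\sqrt\rho$.

Each failure probability is $\lesssim\sqrt\rho$. Assume that all four events hold.

By Proposition 4.1(a,b), an edge between classes with different labels would imply the three inequalities of Lemma 5.1. Hence every component has a single label.

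Consider two classes with label $j$, belonging to options with $v_j$-values $t$ and $t'$. By Proposition 4.1(b), their averages are at distance at least $\sqrt{|t-t'|}-2\xi$. This gives $\hat{\mathcal E}\ge|t-t'|-5\xi$, so an edge between them has length at least $|t-t'|$. By the triangle inequality, $d\ge|t-t'|$ as well.

If $t,t'\in I_j$, then Proposition 4.1(c), (1), and $\mathcal E\le1$ give
$$\hat{\mathcal E}\le|t-t'|+B^3|t-t'|^2+5\xi .$$
Travel from $t$ to $t'$ through one anchor in each intervening cell. There are at most $17/\rho$ steps. Each has size at most $\rho/4$ and is therefore an edge. Summing their lengths,
$$0\le d-|t-t'|\le B^3\rho+170\xi/\rho\lesssim\rho .$$

With exact distances on the line, the formula in step 3 equals $\sigma_j(v_j(o_0)-v_j(o_1))$. Its denominator is at least $2\sqrt\rho$, so the actual output has error $\lesssim\sqrt\rho$. Choosing $\rho$ small enough proves the claim. ∎

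### 5.3 Proof of Theorem 2.2

Compute $\hat r$ and $\hat\kappa$ by Lemma 2.5, and then put the options in uniformly random order. They remain independent draws from $\mu$, and the estimate at any fixed pair of positions now has expected squared error $O(N^{-1/2})$.

*Scores.* Take $\zeta=\epsilon^2/2$ in Proposition 5.2. Apart from its target $o_0$, Score uses $N_0=\mathrm{poly}(B,1/\epsilon)$ options. Reserve the first $N_0$ options for this purpose and give them score zero. Run Score on each remaining option, always with the same reserved options and the same coins. The classes of $o_1$, and hence the labels and signs, are then common to all runs.

In a given run, some required valence has error above $\eta$ with probability $O(N_0^2\eta^{-2}N^{-1/2})$. For a large enough polynomial $N_*$, this is at most $\epsilon^2/2$. Each run thus fails with probability at most $\epsilon^2$. Increasing $N_*$ if necessary, we have $N_0\le\epsilon N$ and the following.

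- At most $\epsilon N$ runs fail, except with probability $\epsilon$, by Markov's inequality.
- At most $2\epsilon N$ options are atypical, except with probability $\epsilon$, by Chebyshev's inequality.
- Both $o_1$ and $o_2$ are typical, except with probability $2\epsilon$.

This proves the displayed guarantee with probability at least $1-4\epsilon$.

*Signs.* Let $V$ and $\hat V$ be the $N\times m$ matrices of true and estimated scores, with columns centered and divided by $\sqrt N$. Each priority has mean squared error at most $\epsilon^2+16\epsilon$, so
$$\|\hat V-V\operatorname{diag}(\sigma)\|_F\le\sqrt{17m\epsilon}.$$
Let $y_i=N^{-3/2}\sum_{i'}\hat\kappa(a_i,a_{i'})$. With exact $\kappa$, the vector $y$ would equal $V\mathbf 1$. The algorithm finds a least-squares solution $x$ of $\hat Vx\approx y$, and negates $\hat v_j$ whenever $x_j<0$. This preserves the guarantee already proved.

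Now assume the covariance condition. Apply Markov's inequality to the error in Lemma 2.5 and to the sample covariance, whose expected Frobenius error is $O(m/\sqrt N)$. For a large enough polynomial $N_*$, with probability at least $1-\epsilon$,
$$\|y-V\mathbf 1\|\le\sqrt\epsilon\qquad\text{and}\qquad V^\top V\succeq144m^2\epsilon I .$$
Then $\|y-\hat V\sigma\|\le6m\sqrt\epsilon$, while the least singular value of $\hat V$ is at least $7m\sqrt\epsilon$. Since $\hat V(x-\sigma)$ is an orthogonal projection of $y-\hat V\sigma$, we get $\|x-\sigma\|\le6/7$. Every sign is therefore corrected. ∎

## 6 Discussion

Our results give priorities a behavioral meaning. Among regular models, the number of priorities and the content of each can be inferred from a person's choices, provided the person may say that they are torn. With forced choice ($\tau=0$), the same person is indistinguishable from someone whose only priority is $U$.

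**Priority-aware learning.** The output supplies the input that priority-aware learning requires, on the sampled options. Where features exist, the recovered scores can serve as labels for a separate regression for each priority. Verbal descriptions could then be used to name priorities that have already been measured, including ones the person did not think to mention.

**Limitations.** Our polynomial has very large degree, so the algorithm establishes tractability and is not a practical survey design. We assume that the link is known and that indifference is rare. An unknown link and a substantial indifference region remain open. Finally, recovering inseparable priorities uses comparisons of whole rules. It would be valuable to know how briefly a rule can be described while still eliciting the conflicts that reveal them.

## A Supplemental Materials from Section 2

### A.1 Proof of Proposition 2.1

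Let $p$ be the density of $(v_j,v_k)$, and let $q_s(t)=\int_s^1p(t,s')\,ds'$. Then $q_0$ is the density of $v_j$, and the function in (R3) is $q_s/q_0$. If every $q_s$ is $L'$-Lipschitz on $I_j$ and $q_0\ge\alpha$ there, this ratio is $2L'/\alpha$-Lipschitz.

In case (b), the triangular density is bounded by $L$ and is $L^2$-Lipschitz. Conditioning on $v^0$ shows that $p\le L^2$ and that every $q_s$ is $L^2$-Lipschitz. This gives (R1) and (R3).

In case (a), (R1) is immediate. Put $\alpha=\epsilon/(4m)$. Let $J_j$ run between the $\alpha$- and $(1-\alpha)$-quantiles of $v_j$, and let $I_j$ run between the $2\alpha$- and $(1-2\alpha)$-quantiles. Marginals of log-concave densities are log-concave [Prékopa 1973], so $q_0$ is unimodal on $[0,1]$. Hence $q_0\ge\alpha$ on $J_j$, which gives (R2).

For distinct $t,t'\in I_j$, let $t_0$ be the endpoint of $J_j$ beyond $t'$, and write $t'=(1-x)t+xt_0$. Since $|t_0-t|\ge\alpha/L$, we have $x\le L|t-t'|/\alpha$. Choose $s_0\in[0,1]$ with $p(t_0,s_0)\ge\alpha$. Log-concavity gives
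$$p\bigl(t',(1-x)s'+xs_0\bigr)\ge(\alpha/L)^x\,p(t,s').$$
Integrating over $s'\in[s,1]$,
$$q_s(t')\ge(1-x)(\alpha/L)^xq_s(t)-Lx\ge q_s(t)-Lx\bigl(2+\log(L/\alpha)\bigr).$$
Exchanging $t$ and $t'$ gives the required Lipschitz bound. ∎

### A.2 Proofs of Corollaries 2.3 and 2.4

*Corollary 2.3.* The stated transformations preserve $r$ and $\kappa$, and hence the responses.

Conversely, suppose the response probabilities agree. Couple the two models so that the options, responses, and coins coincide, and choose a $B$ valid for both. With probability at least $1-10\epsilon$, Theorem 2.2 holds for both. Then $m=m'$. Moreover, for some signed permutation matrix $S$, the vector $v'-Sv$ is within $2\epsilon$ of a constant, coordinatewise, on all but $8\epsilon N$ options.

Suppose $v'-Sv$ is not almost everywhere constant for any of the finitely many $S$. Then there is a $\gamma>0$ such that, for each $S$, some coordinate takes values at least $\gamma$ apart on two sets of measure at least $\gamma$. For $\epsilon<\gamma/20$ and large $N$, each of these sets contains more than $8\epsilon N$ options with probability tending to one. This is a contradiction, so $v'_j=\sigma_jv_j+c_j$ after relabeling.

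Finally, the response probabilities determine $\kappa$, because $h$ is injective. Thus $U-U'$ is constant, which is the stated restriction on signs. ∎

*Corollary 2.4.* Record indifference as conflict. Since $h$ is Lipschitz on $[-2,2]$, the expected total variation distance between an actual response and a response under $v$ is $O(\gamma)$. The two transcripts can therefore be coupled to agree except with probability $O(N^2\gamma)$. Also, $\|\tilde v-v\|_1\le\epsilon$ on the whole sample except with probability $N\gamma/\epsilon\le N^2\gamma$. ∎

### A.3 Proof of Lemma 2.5

Condition on the options, and let $X_{ii'}=\kappa(a_i,a_{i'})-\tau r(a_i,a_{i'})$. For $i\ne i'$, let $Y_{ii'}$ indicate the response $a_i\succ a_{i'}$, so that $\mathbb EY_{ii'}=h(X_{ii'})$. We have
$$r(a,b)=U(a)+U(b)-2\langle\Phi(a),\Phi(b)\rangle,\qquad\|\Phi(a)\|^2=U(a)\le1.$$
Hence $X$ has nuclear norm at most $6N$.

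Consider the convex set of matrices with zero diagonal, entries in $[-2,2]$, and nuclear norm at most $6N$. Let $\hat X$ minimize over this set, to within an additive $1$, the convex function
$$Z\mapsto\sum_{i\ne i'}\Bigl(\int_0^{Z_{ii'}}h(t)\,dt-Y_{ii'}Z_{ii'}\Bigr).$$
Put $c_h=\min_{[-2,2]}h'>0$, and let $\Xi$ be $Y-h(X)$ with its diagonal set to zero. Strong convexity gives
$$\frac{c_h}{2}\|\hat X-X\|_F^2\le\langle\Xi,\hat X-X\rangle+1\le12N\|\Xi\|_{\mathrm{op}}+1 .$$

Each triangular half of $\Xi$ has independent centered entries bounded by one. Such a matrix has expected operator norm $O(\sqrt N)$ [Vershynin 2018, Theorem 4.4.5]. Thus $\mathbb E\|\hat X-X\|_F^2=O(N^{3/2})$. Take $\hat r=-(\hat X+\hat X^\top)/(2\tau)$ and $\hat\kappa=(\hat X-\hat X^\top)/2$. ∎

## B Supplemental Materials from Section 3

### B.1 Proof of Lemma 3.1

Draw $n$ options $b_1,\dots,b_n$. Define $\tilde W$ like $W^\lambda$, using their empirical mean and covariance in place of $\mathbb E\Phi$ and $C$. All centered vectors have norm at most one, so these two estimates have expected error $O(n^{-1/2})$, in norm and Hilbert–Schmidt norm respectively. The resolvent identity gives
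$$\mathbb E\sup_{a,b}|\tilde W(a,b)-W^\lambda(a,b)|=O(\lambda^{-2}n^{-1/2}).$$
For polynomial $n$, the supremum is at most $1/2$ with probability at least $1-\gamma$.

The empirically centered inner products are
$$g(a,b)=-\tfrac12\Bigl(r(a,b)-\tfrac1n\sum_ir(a,b_i)-\tfrac1n\sum_ir(b_i,b)+\tfrac1{n^2}\sum_{i,i'}r(b_i,b_{i'})\Bigr).$$
Let $x_a=n^{-1/2}(g(a,b_i))_i$ and $M=n^{-1}(g(b_i,b_{i'}))_{i,i'}$. By the Woodbury identity,
$$\tilde W(a,b)=\lambda^{-1}\bigl(g(a,b)-x_a^\top(M+\lambda I)^{-1}x_b\bigr).$$

Define $\hat W^\lambda$ by this formula with estimated valences. This changes $g$, $x_a$, and $M$ by at most $2\eta$ in absolute value, Euclidean norm, and operator norm respectively. Since $\|x_a\|\le1$ and $M\succeq0$, the result changes by $O(\eta/\lambda^3)\le1/2$. ∎

### B.2 Proof of Lemma 3.2

Let $\nu$ be the law of $v_j$. Give the Sobolev space $H^1[0,1]$ the norm
$$\|f\|_\lambda^2=\int f^2\,d\nu+\lambda\int_0^1(f')^2.$$
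For an interval $J\ni t$ with $\nu(J)>0$, compare $f(t)$ with the $\nu$-average of $f$ on $J$. Cauchy–Schwarz gives $f(t)^2\le(1/\nu(J)+|J|/\lambda)\|f\|_\lambda^2$. The norm is therefore equivalent to the usual one, and has a reproducing kernel $k$ satisfying
$$k(t,t)\le1/\nu(J)+|J|/\lambda.\tag{2}$$
Set $K_j^\lambda(a,b)=k(v_j(a),v_j(b))$.

For $y\in L^2(\mu)$, the reproducing property shows that $K_j^\lambda y=f(v_j)$, where $f$ minimizes $\mathbb E(f(v_j)-y)^2+\lambda\int(f')^2$. Write $f(v_j(a))=c+\langle f',P_j\bar\Phi(a)\rangle$. The problem splits into the choice $c=\mathbb Ey$ and a ridge regression for $f'$. Hence $K_j^\lambda y=\mathbb Ey+\varphi_\lambda(G_j)y$, as claimed. Since $G_j$ annihilates constants, $0\preceq K_j^\lambda\preceq I$.

*(i)* The function $k(t,\cdot)$ uniquely minimizes $\|f\|_\lambda^2-2f(t)$. Clipping it to $[0,k(t,t)]$ cannot increase this objective, so $0\le k(t,t')\le k(t,t)$. Taking $J=[0,1]$ in (2) gives $k(t,t)\le2/\delta^2$. Reproducing the constant function gives $\int k(t,\cdot)\,d\nu=1$.

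*(ii)* For $1/\delta\le x\le2/\delta^2$, cut $[0,1]$ into at most $4/(\delta^2x)$ intervals of length at most $\delta^2x/2$. By (2), $k(t,t)>x$ is possible only in intervals of mass below $2/x$. Therefore
$$\nu\{t:k(t,t)>x\}\le8/(\delta x)^2 .$$
Integrating this tail bound gives
$$\int k(t,t)\,d\nu\le9/\delta,\qquad\int k(t,t)^2\,d\nu\le\delta^{-2}\bigl(1+16\log(2/\delta)\bigr).$$
By (i), these bound the second and third moments of $K_j^\lambda$, respectively.

Next, reproduce the function $|\cdot-t|$ at the point $t$. This yields
$$\int k(t,t')\,|t-t'|\,d\nu(t')=\lambda\bigl(2k(t,t)-k(t,0)-k(t,1)\bigr)\le2\lambda k(t,t).$$
Averaging over $t$ gives $\mathbb E[K_j^\lambda\Delta_j]\le36\delta$.

*(iii)* We have $\varphi_{2\lambda}=\varphi_\lambda/(2-\varphi_\lambda)$. Checking constants and their orthogonal complement separately, we obtain the operator identity
$$K_j^{2\lambda}=\sum_{i\ge1}2^{-i}(K_j^\lambda)^{\circ i}.$$
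Every term has a nonnegative kernel. Keeping only the term $i=2$ proves the claim. ∎
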